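\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\hb}{\overline{h}}

\title{Time--Memory Tradeoffs for Gossip Estimation of $U$-Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gossip algorithms for $U$-statistics keep a few numbers per node, and their known rates depend on the network through its spectral gap. This paper proves lower bounds for \emph{all} gossip algorithms with $S$ bits per node, whatever coding and local computation they use. The main result holds on every graph: until about $|E|/S$ iterations have elapsed, the messages received by a typical node are almost independent of its own observation. We deduce the optimal tradeoff between time and $S$ for partial $U$-statistics on the complete graph, up to logarithmic factors. It holds for every kernel when $S$ bounds the state shown to neighbors. It holds for worst-case kernels, ranks and within-cluster point scatter when $S$ bounds the entire memory. In particular, U1-gossip is optimal for worst-case kernels, and exact ranking takes $n^2/S$ iterations. Additional edges can also hurt: on a $d$-regular expander with polylogarithmic memory, estimating ranks within $\varepsilon$ takes $n\min(d,1/\varepsilon)$ iterations. The same slowdown occurs for full $U$-statistics when observations are too large to be stored.
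\end{abstract}

\section{Introduction}

A gossip algorithm computes a function of distributed data through brief exchanges between random pairs of neighbors. For a sample mean, one number per node is enough to obtain geometric convergence \cite{kempe,boyd}. Averages over pairs of observations, or $U$-statistics, are harder because their terms involve data held at different places. The existing methods let observations wander through the network. In U1-gossip \cite{pelckmans}, each node compares the passing observations with its own and so estimates its \emph{partial} $U$-statistic, such as its rank or its mean distance to the other points. GoSta \cite{gosta} averages these estimates to obtain the full statistic. Both methods use very little memory, and both converge at a polynomial rate.

Is this slowdown necessary, and how much of it would more memory remove? Better-connected networks have better known rates, but are they really faster? Answering these questions requires lower bounds against algorithms that sketch, hash or mix their data in arbitrary ways. The usual method counts the bits crossing a cut. It says little on a complete graph, where no cut is narrow.

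In this paper, we identify a different obstacle. Random meetings spread information quickly, but they are slow to bring anything \emph{back} to a given node. We prove that if each node holds an independent random bit and shows $S$ bits to its partners, then after $T$ iterations the messages received by an average node carry $O(ST/|E|)$ information about its bit. We call this the \emph{echo bound}. Its proof compares each node with a ``spy'' who occasionally inspects a random node of the network. The bound reduces gossip to one-way communication, and yields for every graph and kernel a lower bound in terms of a shattering dimension. We give matching algorithms on the complete graph and, for ranks, on regular expanders of any degree. We also obtain a tight bound for full $U$-statistics of long observations. For full $U$-statistics of observations that fit in memory, the corresponding question remains open.

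Section~\ref{sec:background} defines the model and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:main} states the general bounds, and Section~\ref{sec:applications} applies them to specific kernels and networks. All proofs are in the appendix.

\section{Background}\label{sec:background}

\subsection{Definitions and Notations}

The network is a connected graph $G=(V,E)$ with $V=[n]=\{1,\dots,n\}$, where $E$ is a set of unordered pairs. For convenience $n$ is even and larger than an absolute constant. We write $u\sim v$ for neighbors and set $c(G)=\beta/(2|E|)$, where $\beta$ is the smallest positive eigenvalue of the Laplacian. An \emph{expander} is a $d$-regular graph whose nontrivial adjacency eigenvalues have absolute value at most $(1-\gamma)d$, for a fixed $\gamma>0$. The degree may grow with $n$. All expanders, including the complete graph, have $c(G)=\Theta(1/n)$.

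Mutual information $I$ and divergence $\KL$ are measured in nats. The letters $c,C$ denote positive constants. Given a finite observation space $\X$ and an accuracy $\varepsilon\in(0,1/2)$, we set $L=\log(n|\X|/\varepsilon)$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide constant powers of $L$.

\subsection{Problem Statement}

Node $v$ holds an observation $X_v\in\X$. A kernel $H:\X^2\to[-1,1]$, not necessarily symmetric, is known to all nodes. The partial and full $U$-statistics are
\[
\hb_v=\frac1n\sum_{u=1}^nH(X_v,X_u),\qquad
\hat U_n(H)=\frac1n\sum_{v=1}^n\hb_v .
\]

At each iteration $t=1,\dots,T$, an edge $e_t$ is drawn uniformly from $E$, independently of everything else. In an \emph{$S$-bit algorithm}, each node $v$ has a register $M_v(t)\in\{0,1\}^S$, and the endpoints of $e_t$ read each other's register. Node $v$ thus receives
\[
W_v(t)=\begin{cases}(u,M_u(t-1))&\text{if }e_t=\{u,v\},\\ \bot&\text{if }v\notin e_t.\end{cases}
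\]
We call $W_v=(W_v(1),\dots,W_v(T))$ the \emph{feed} of $v$. The register $M_v(t)$ is an arbitrary function of $X_v$, of $W_v(1),\dots,W_v(t)$ and of a common random seed $\omega$. This function may depend on $v$, $t$ and $G$. The output $Z_v$ is an arbitrary function of $(X_v,W_v,\omega)$.

The algorithm has \emph{memory $S$} if the register is all that a node retains besides its read-only observation. Our lower bounds hold for all $S$-bit algorithms, hence for those with memory $S$. If a node's observation and state both fit in its register, one exchange can simulate any dialogue between two partners.

An algorithm estimates the partial statistics \emph{within $\varepsilon$} if, for every data set,
\[
\frac1n\sum_{v}\PP\big(|Z_v-\hb_v|>\varepsilon\big)\le\frac1{10}.
\]
The definition for the full statistic is the same, with $\hat U_n(H)$ in place of $\hb_v$.

\section{Related Work}\label{sec:related}

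Pelckmans and Suykens \cite{pelckmans} introduced gossip algorithms for partial and full $U$-statistics. Colin, Bellet, Salmon and Cl\'emen\c{c}on \cite{gosta}, whose paper is our starting point, proposed GoSta and bounded its bias in terms of $c(G)$. They also compared it experimentally with a baseline that has unlimited memory. Their recent work \cite{colin26} adds variance bounds and a lower bound for pairwise optimization. Ranks are estimated by swapping in \cite{vanelst} and through quantiles in \cite{hms}; our rank algorithm follows the second approach. Gopalan et al.\ \cite{gopalan} study pairwise averages between two parties. The kernel of Theorem~\ref{thm:full} is modeled on their double-indexing example. The link between one-way communication and shattering is due to Kremer, Nisan and Ron \cite{knr}.

Storage limits are known to restrict packet relaying in mobile networks \cite{herdtner}. Such arguments follow individual packets and do not cover coding. This is a real gap, since coding against overheard messages gives large gains in related models \cite{mat}. Population protocols \cite{angluin} with $2^S$ states are gossip algorithms with memory $S$. The classical time lower bounds in that model concern protocols with very few states \cite{doty,alistarh}. Time--space tradeoffs are also known for a single processor making random queries \cite{razzhan,dinur}, but there the whole system has only $S$ writable bits. To our knowledge, no near-quadratic lower bound was known for general gossip algorithms that can store a constant number of observations.

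The spy in our proof is inspired by sampling arguments for codes and data structures \cite{katz,ptw}. Those arguments sample a table that does not react to the reader. Here the registers react to everything a node has sent and received, and the main task is to control this feedback.

\section{Time--Memory Tradeoffs}\label{sec:main}

\subsection{The Echo Bound}

Suppose that each node owns one bit and that bits are only copied. An average bit is then held by at most $S$ nodes. Its owner meets any given neighbor once in $|E|$ iterations, so the bit takes about $|E|/S$ iterations to return. Our main theorem shows that coding cannot do better.

\begin{theorem}\label{thm:echo}
Let $R\subseteq V$ and let $(\theta_v)_{v\in R}$ be independent uniform strings of $b$ bits. Let $\xi$ be a random variable that includes $\omega$ and is independent of $\theta$. The observations may depend arbitrarily on $(\theta,\xi)$. Then, for every graph and every $S$-bit algorithm run for $T$ iterations,
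\[
\sum_{v\in R}I(\theta_v;W_v\mid\xi)\le700\,b\,\frac{nST}{|E|}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:echo}.\end{proof}

The difficulty is that one register may be informative to many nodes at once, each decoding it with different side information. To handle this, we introduce a spy who, at each iteration, reads any given register with probability $4/|E|$. The spy sees only $4nST/|E|$ bits on average. Yet it reads each neighbor of $v$ four times as often as $v$ does, and this holds for all $v$ simultaneously.

Going backward in time, we replace the entries of every feed by the spy's readings. A real entry can be more useful than a reading, because the network reacts to real meetings. We show that this advantage is bounded by what the spy's later readings reveal about the activated edge. By the chain rule, these terms sum to at most the number of bits the spy sees.

\begin{remark}
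If edge $e$ is drawn with a fixed probability $p_e$, the theorem holds with $n/|E|$ replaced by $\rho=\sum_u\max_{e\ni u}p_e$. We prove this version. It does not cover algorithms that choose their partners.
\end{remark}

\subsection{Partial $U$-Statistics}

Say that $x_1,\dots,x_k\in\X$ are \emph{$\varepsilon$-shattered} if, for every $\sigma\in\{\pm1\}^k$, there are $y,y'\in\X^{n/2}$ such that
\begin{equation}\label{eq:shatter}
\frac{\sigma_i}{n}\sum_{j=1}^{n/2}\big(H(x_i,y_j)-H(x_i,y'_j)\big)>2\varepsilon\qquad\text{for all }i\in[k].
\end{equation}
Let $D=D_n(H,\varepsilon)$ be the largest such $k$. It counts the partial statistics that half of the data can move independently of one another.

\begin{theorem}\label{thm:lower}
For every graph and every kernel with $D\ge1$, an $S$-bit algorithm that estimates the partial statistics within $\varepsilon$ in $T$ iterations satisfies
\[
S\,T\ \ge\ c\,\min\Big\{nD,\ \frac{|E|}{\log(2D)}\Big\}.
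\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The two terms correspond to two strategies. The \emph{kernel-dependent} term $nD$ is the cost of sending every node enough information to serve any observation it might hold. The \emph{network-dependent} term is the cost of sending each node an individual answer. The first strategy can always be carried out.

\begin{theorem}\label{thm:upper}
For every graph, every kernel and $S\ge L^C$, some $S$-bit algorithm estimates the partial statistics within $20\varepsilon$ in $\tilde O\big((1+D/S)/c(G)\big)$ iterations.
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

We have $D\le|\X|$ and $2^D\le|\X|^n$. On the complete graph, the minimum in Theorem~\ref{thm:lower} is therefore $\tilde\Omega(nD)$. For every kernel and $L^C\le S\le D$, the optimal number of iterations on that graph is thus
\[
\tilde\Theta(nD/S),
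\]
up to a constant factor in the accuracy. The algorithm of Theorem~\ref{thm:upper} uses unrestricted private storage and computation. Section~\ref{sec:applications} gives algorithms with memory $S$ for the main examples.

\subsection{Full $U$-Statistics}

All nodes want the same value of the full statistic, so individual answers may seem unnecessary. They can still be needed when the observations are too large to travel. Let $K$ be the least power of two with $K\ge n^6$. An observation is a triple $x=(\kappa,f,g)$, made of a key $\kappa\in[K]$ and two tables $f:[K]\to\{0,\dots,K\}$ and $g:\{0,\dots,K\}\to\{-1,0,1\}$. Consider the symmetric kernel
\begin{equation}\label{eq:lookup}
H(x,x')=\tfrac12\big(g(f'(\kappa))+g'(f(\kappa'))\big).
\end{equation}
Two nodes can evaluate it in three exchanges of $O(\log n)$ bits. In the next theorem only, $L$ stands for $\log n$.

\begin{theorem}\label{thm:full}
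Let $n^{-1/2}\le\varepsilon\le1/32$. On every graph, an $S$-bit algorithm that estimates $\hat U_n(H)$ within $\varepsilon$ for the kernel \eqref{eq:lookup} satisfies
\[
S\,T\ \ge\ c\,\frac{|E|}{n\varepsilon^2\log n}.
\]
Algorithms with memory $S$ match this bound up to logarithmic factors in two cases:
\begin{itemize}
\item on the complete graph, for $L^C\le S\le\varepsilon^{-2}$;
\item on every expander, for $\varepsilon=n^{-1/2}$ and $S=L^C$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendices~\ref{app:full} and~\ref{app:routing}.\end{proof}

Since these observations do not fit in a register, the theorem relies on a meeting being a single exchange, as it is in GoSta.

\section{Applications}\label{sec:applications}

We consider three problems.

$\bullet$ \emph{Arbitrary kernels.} The upper bound holds for every $H$. The lower bound holds for $H(x,y)=(-1)^{\langle x,y\rangle}$ on $\{0,1\}^{\lceil\log_2n\rceil+1}$.

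$\bullet$ \emph{Ranks.} Here $H(x,y)=\ind{y<x}$ on an ordered set with at least $n$ elements. The AUC and the Wilcoxon statistic are computed from these partial statistics.

$\bullet$ \emph{Within-cluster point scatter.} An observation is a point of $\{0,\frac1n,\dots,\frac{n-1}n\}^p$ with one of two cluster labels. The kernel is $\|x-y\|/\sqrt p$ if the labels agree and $0$ otherwise. Constants may depend on the fixed dimension $p$.

\begin{table}[h]
\centering
\begin{tabular}{@{}lccc@{}}
\toprule
&Arbitrary kernels&Ranks&Point scatter ($\varepsilon\ge n^{-1/2}$)\\
\midrule
$k$&$\min(n,\varepsilon^{-2})$&$\min(n,\varepsilon^{-1})$&$\varepsilon^{-p/(p+1)}$\\
\bottomrule
\end{tabular}
\caption{On the complete graph, the optimal product of time and memory is $\tilde\Theta(nk)$.}
\label{tab:k}
\end{table}

\begin{theorem}\label{thm:examples}
Let $k$ be given by Table~\ref{tab:k}, and let $\varepsilon$ be below a suitable constant.
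\begin{enumerate}
\item[(a)] On every graph, with memory $S\ge L^C$, the partial statistics can be estimated within $\varepsilon$ in $\tilde O\big((1+k/S)/c(G)\big)$ iterations.
\item[(b)] On the complete graph, every $S$-bit algorithm needs $\tilde\Omega(nk/S)$ iterations. Exact ranks need $\Omega\big(n^2/(S\log n)\big)$ iterations.
\item[(c)] On a $d$-regular expander with memory $L^C$, the optimal number of iterations for ranks is $\tilde\Theta\big(n\min(d,1/\varepsilon)\big)$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendices~\ref{app:examples} and~\ref{app:routing}.\end{proof}

Part (c) shows that the spectral gap does not determine the optimal rate. All expanders compute a mean in $\tilde\Theta(n)$ iterations. Exact ranks take $\tilde\Theta(n)$ iterations at constant degree and $\tilde\Theta(n^2)$ on the complete graph. Part (b) also applies to population protocols with polynomially many states. Such a protocol needs $\Omega(n/\log^2n)$ parallel time to tell each agent the rank of its input, even with identifiers and a global clock.

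\paragraph{Comparison to U1-gossip.}
In U1-gossip, partners swap auxiliary observations $Y_v$, and node $v$ outputs the time average of $H(X_v,Y_v)$. Let $\phi(y)=H(X_v,y)-\hb_v$, which sums to zero over the auxiliary observations. On the complete graph,
\[
\E[\phi(Y_v(t+1))\mid\text{past}]=\Big(1-\frac2{n-1}\Big)\phi(Y_v(t)).
\]
Since $|\phi|\le2$, the mean squared error after $T$ iterations is at most $4n/T$. Thus $O(n/\varepsilon^2)$ iterations suffice. By Theorem~\ref{thm:examples}, for $\varepsilon\ge n^{-1/2}$ no algorithm with polylogarithmic memory improves on this for all kernels by more than logarithmic factors. For ranks and point scatter, the optimal exponent of $1/\varepsilon$ is strictly smaller than two.

\section{Conclusion}

We have shown that gossip with $S$ bits per node behaves like one-way communication for about $|E|/S$ iterations. This gives tight tradeoffs for partial $U$-statistics, and for a full $U$-statistic of long observations. Two questions remain. The first is to prove an unrestricted time--memory tradeoff for full $U$-statistics of short observations. The second is whether Theorem~\ref{thm:upper} can be achieved with memory $S$ for every kernel.

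\appendix
\section*{Appendix}

\section{Preliminary Results}

We use the following standard facts.
\begin{enumerate}
\item[(F1)] If $\theta$ is a uniform sign and $m=\E[\theta\mid W]$, then $\frac12\E m^2\le I(\theta;W)\le\E m^2$.
\item[(F2)] If the $\theta_i$ are independent given $\xi$, then $\sum_iI(\theta_i;W\mid\xi)\le I(\theta;W\mid\xi)$.
\item[(F3)] For every event $B$, we have $P(B)\le Q(B)+\sqrt{\KL(P\|Q)/2}$ (Pinsker) and $P(B)\le2Q(B)+\KL(P\|Q)$ (the variational formula for $\KL$, applied to the indicator of $B$).
\item[(F4)] For $r\ge0$, the function $\psi(r)=r\log r-r+1$ satisfies $\psi(r)\ge\frac13\min\{(r-1)^2,|r-1|\}$. In particular $r\le2+3\psi(r)$.
\end{enumerate}

Our algorithms use the iteration counter to work in phases. Each phase computes exact sums by the averaging method of \cite{boyd}.

\begin{lemma}\label{lem:sums}
Suppose each node holds $s$ integers of $O(L)$ bits. With memory $O(sL)$, all nodes can learn the $s$ sums in $O(L/c(G))$ iterations. The failure probability is at most $e^{-aL}$, for any prescribed constant $a$.
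\end{lemma}
\begin{proof}
Let partners average their values. Each step applies an orthogonal projection whose mean is the identity minus the Laplacian divided by $2|E|$. The expected squared distance to the average therefore contracts by a factor $1-c(G)$. By Markov's inequality, after $O(L/c(G))$ steps all values are within $1/(8n)$ of their averages with the required probability. Since $\beta\ge n^{-2}$, there are $e^{O(L)}$ steps. Averaging does not increase the maximum norm, so rounding to $O(L)$ bits adds a total error below $1/(8n)$. Each node multiplies its values by $n$ and rounds them.
\end{proof}

A broadcast is a sum with one nonzero term. An order statistic of the data can be found with $O(L)$ sums by binary search.

\section{Proofs of the Lower Bounds}

\subsection{Proof of Theorem~\ref{thm:echo} (Echo Bound)}\label{app:echo}

Let edge $e$ have probability $p_e>0$, and put $q_u=\max_{e\ni u}p_e$ and $\rho=\sum_uq_u$. We prove the bound $700\,b\rho ST$.

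It suffices to treat $b=1$, provided the observations may also depend on further randomness independent of the edges. Indeed, apply that case to the $j$-th bits, after adding the first $j-1$ bits of all strings to $\xi$. The $j$-th bits are independent of this enlarged variable, so the extra conditioning can only increase the information. The chain rule then gives the general case.

Assume from now on that the $\theta_v$ are uniform signs. Given the edges, the feeds contain $2ST$ bits in total. This proves the claim when $\rho>1/8$, so assume $\rho\le1/8$.

\paragraph{The spy.}
Let $J_1,\dots,J_T$ be independent of each other and of everything else. Let $J_t=u$ with probability $4q_u$ for each node $u$, and $J_t=\bot$ otherwise. The spy observes $O_t=(J_t,M_{J_t}(t-1))$, or $O_t=\bot$ if $J_t=\bot$. Write $O=(O_1,\dots,O_T)$, and let $\F_t$ be generated by $\xi$, $\theta$, the observations and $e_1,\dots,e_t$. Since $J$ is independent of $\F_T$,
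\begin{equation}\label{eq:budget}
I(\F_0;O)+\sum_{t=1}^TI(e_t;O\mid\F_{t-1})=I(\F_T;O\mid J)\le4\rho ST\log2 .
\end{equation}
Define
\[
\Phi_t=\sum_{v\in R}\E\Big[\E\big[\theta_v\mid\xi,\,W_v(1),\dots,W_v(t),\,O_{>t}\big]^2\Big].
\]
By (F1), the quantity to be bounded is at most $\Phi_T$. By (F1) and (F2), $\Phi_0\le2I(\F_0;O)$. We will show that
\begin{equation}\label{eq:step}
\Phi_t-\Phi_{t-1}\le240\,I(e_t;O_{>t}\mid\F_{t-1}).
\end{equation}
Together with \eqref{eq:budget}, this gives $\Phi_T\le960(\log2)\rho ST\le700\rho ST$.

\paragraph{One step.}
Fix $t$ and let
\[
r_e=\frac{\PP(e_t=e\mid\F_{t-1},O_{>t})}{p_e}.
\]
The edge $e_t$ is independent of $\F_{t-1}$, and $\sum_ep_er_e=1$. Hence
\begin{equation}\label{eq:edgeinfo}
\sum_ep_e\,\E\psi(r_e)=I(e_t;O_{>t}\mid\F_{t-1}).
\end{equation}
Fix $v\in R$. Let $A=(\xi,W_v(1),\dots,W_v(t-1),O_{>t})$, and set
\[
m=\E[\theta_v\mid A],\qquad
\delta=\E[\theta_v\mid A,W_v(t)]-m,\qquad
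\gamma_u=\E[\theta_v\mid A,M_u(t-1)]-m .
\]
The term of $v$ in $\Phi_t$ is $\E m^2+\E\delta^2$. The variable $J_t$ is independent of $\theta_v$, $A$ and the registers, taken jointly. The term of $v$ in $\Phi_{t-1}$ is therefore $\E m^2+4\sum_uq_u\E\gamma_u^2$. We claim that
\begin{equation}\label{eq:local}
\E\delta^2\le\sum_{u\sim v}p_{uv}\,\E\big[4\gamma_u^2+120\,\psi(r_{uv})\big].
\end{equation}
We have $p_{uv}\le q_u$, and each edge has two endpoints. Summing \eqref{eq:local} over $v$ and using \eqref{eq:edgeinfo} thus proves \eqref{eq:step}. To prove \eqref{eq:local}, we split $\E\delta^2$ according to whether $v$ is active.

\paragraph{The node is active.}
View $\delta$ as a function of $(A,W_v(t))$, equal to zero on impossible arguments. For $u\sim v$, let $\delta_u$ be its value at $(A,(u,M_u(t-1)))$. Then $|\delta_u|\le2$. Put
\[
B_u=2(\theta_v-m)\delta_u-\delta_u^2 ,
\]
so that $|B_u|\le6|\delta_u|\le12$. The variable $B_u$ is determined by $(\F_{t-1},O_{>t})$. Conditioning first on $(A,W_v(t))$ and then on $(\F_{t-1},O_{>t})$ gives
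\[
\E\big[\delta^2\ind{v\in e_t}\big]
=\E\big[(2(\theta_v-m)\delta-\delta^2)\ind{v\in e_t}\big]
=\sum_{u\sim v}p_{uv}\,\E[r_{uv}B_u].
\]
For $r\le2$ we have $(r-1)B_u\le\delta_u^2/2+18(r-1)^2$. For $r>2$ we have $(r-1)B_u\le12(r-1)$. In both cases, (F4) yields
\[
rB_u\le2(\theta_v-m)\delta_u-\tfrac12\delta_u^2+54\,\psi(r).
\]
Since $\delta_u$ is a function of $(A,M_u(t-1))$, we have $\E[(\theta_v-m)\delta_u]=\E[\gamma_u\delta_u]$. Moreover $2\gamma_u\delta_u-\delta_u^2/2\le2\gamma_u^2$. We obtain
\begin{equation}\label{eq:active}
\E\big[\delta^2\ind{v\in e_t}\big]\le\sum_{u\sim v}p_{uv}\,\E\big[2\gamma_u^2+54\,\psi(r_{uv})\big].
\end{equation}

\paragraph{The node is idle.}
Let $\pi=\PP(v\in e_t\mid A)$. Given $A$, the variable $\delta$ has mean zero and is constant on $\{v\notin e_t\}$. When $\pi\le1/2$, the Cauchy--Schwarz inequality gives
\[
\E\big[\delta^2\ind{v\notin e_t}\mid A\big]
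=\frac{\E[\delta\,\ind{v\in e_t}\mid A]^2}{1-\pi}
\le\E\big[\delta^2\ind{v\in e_t}\mid A\big].
\]
When $\pi>1/2$, we bound the left side by $1$. By (F4) and $\sum_{u\sim v}p_{uv}\le\rho\le1/8$,
\[
\pi=\sum_{u\sim v}p_{uv}\,\E[r_{uv}\mid A]\le\frac14+3\sum_{u\sim v}p_{uv}\,\E[\psi(r_{uv})\mid A].
\]
Markov's inequality now gives $\PP(\pi>1/2)\le12\sum_{u\sim v}p_{uv}\E\psi(r_{uv})$. Altogether,
\[
\E\delta^2\le2\,\E\big[\delta^2\ind{v\in e_t}\big]+12\sum_{u\sim v}p_{uv}\,\E\psi(r_{uv}).
\]
With \eqref{eq:active}, this proves \eqref{eq:local} and the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:lower} (Partial Statistics)}\label{app:lower}

Choose shattered points $x_1,\dots,x_k$ with $k=2^b>D/2$, and a set $R$ of $n/2$ nodes. Draw $\sigma\in\{\pm1\}^k$ and indices $\theta_v\in[k]$, $v\in R$, independently and uniformly. Give $x_{\theta_v}$ to node $v\in R$.

Run the algorithm twice in parallel on the same edges. The nodes outside $R$ hold the sample $y$ of \eqref{eq:shatter} in the first run, and $y'$ in the second. The two runs form one $2S$-bit algorithm, whose feeds we denote by $W_v$. Node $v\in R$ guesses $\sigma_{\theta_v}$ as the sign of the difference of its two outputs. The contributions of $R$ to the two values of $\hb_v$ cancel, so the guess is right whenever both outputs are within $\varepsilon$. On average over $R$, each run fails with probability at most $1/5$. The guess is thus right with average probability at least $3/5$.

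Let $I_v=I(\theta_v;W_v\mid\sigma,\omega)$ and $I'_v=I(\sigma;W_v\mid\omega)$. Theorem~\ref{thm:echo} bounds the average of $I_v$ over $R$ by $2800\,bST/|E|$. Given the edges, all feeds together contain $4ST$ bits. The average of $I'_v$ over $R$ is therefore at most $6ST/n$.

The guess is a function of $(\theta_v,W_v,\omega)$. Replace $\theta_v$, both in this function and in the target $\sigma_{\theta_v}$, by a uniform index $i$ independent of $(\sigma,W_v,\omega)$. By (F3), the success probability drops by at most $\sqrt{I_v/2}$. By (F3), Jensen's inequality and (F2), the new success probability is at most
\[
\frac12+\frac1k\sum_{i=1}^k\sqrt{I(\sigma_i;W_v\mid\omega)/2}\ \le\ \frac12+\sqrt{\frac{I'_v}{2k}} .
\]
Averaging over $v\in R$ gives
\[
\frac1{10}\le\sqrt{\frac{1400\,bST}{|E|}}+\sqrt{\frac{3ST}{nk}} .
\]
One of the two terms is at least $1/20$, which proves the theorem.\qed

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:full} (Full Statistics)}\label{app:full}

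We may assume $ST\le n^2$. At the cost of a constant factor, we may also assume $\varepsilon\ge2/\sqrt n$.

\paragraph{Two distributions.}
Fix a set $R$ of $n/2$ nodes. All nodes outside $R$ hold $(1,F,0)$, where $F:[K]\to[K]$ is uniformly random. Node $v\in R$ holds $(\kappa_v,0,g_v)$. Here $\kappa_v$ is uniform, $g_v(0)=0$, and the other entries of $g_v$ are uniform signs, all independent. Call this distribution $P_0$. With $j_v=F(\kappa_v)$,
\[
\hat U_n(H)=\frac1{2n}\sum_{v\in R}g_v(j_v).
\]
Let $\eta=16\varepsilon\le1/2$, and let $P_1$ have density $\prod_{v\in R}(1+\eta g_v(j_v))$ with respect to $P_0$. The statistic has mean $0$ under $P_0$ and $4\varepsilon$ under $P_1$. Under both, its variance is at most $1/(8n)\le\varepsilon^2/32$.

Let $\Gamma$ consist of $\omega$, $F$, the keys, the edges and all feeds. It determines the outputs outside $R$, and a random one of them is accurate with probability at least $4/5$. Comparing this output with $2\varepsilon$ shows that the two laws of $\Gamma$ are at total variation distance at least $1-2(1/5+1/32)>1/2$. By (F3), their divergence is at least $1/2$.

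From now on, expectations are under $P_0$. Fixing $\Gamma$ constrains each $g_v$ separately: it must reproduce the registers shown by $v$, given $(\omega,\kappa_v,W_v)$. The tables $g_v$ are therefore independent given $\Gamma$, and each is uniform on the tables satisfying its constraint. Let $\mu_v(j)=\E[g_v(j)\mid\Gamma]$. The likelihood ratio of $\Gamma$ is $\prod_v(1+\eta\mu_v(j_v))$. We have $\E\mu_v(j_v)=0$, and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. It follows that
\begin{equation}\label{eq:exposed}
\frac12\le\KL\big(P_0^\Gamma\,\|\,P_1^\Gamma\big)\le\eta^2N,\qquad\text{where }N=\sum_{v\in R}\E\mu_v(j_v)^2 .
\end{equation}

\paragraph{Bounding $N$.}
By (F1) and (F2), $\E\sum_j\mu_v(j)^2\le2I(g_v;\Gamma)\le3ST$. Let $\Lambda_v\subseteq[K]$ consist of the $n^4$ indices with the largest $|\mu_v(j)|$, with ties broken in a fixed order. Then
\[
\E\mu_v(j_v)^2\le\PP(j_v\in\Lambda_v)+3/n^2 .
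\]
The registers shown by $v$ are functions of $(\omega,g_v,\kappa_v,W_v)$, and hence so is $\Lambda_v$. Write $\Lambda_v(\kappa)$ for the value of this function when $\kappa_v$ is replaced by $\kappa$.

For fixed $\kappa$, the set $\Lambda_v(\kappa)$ is determined by $(\omega,g,W_v)$, where $g=(g_u)_{u\in R}$. The second inequality of (F3) gives
\[
\PP\big(F(\kappa)\in\Lambda_v(\kappa)\big)\le\frac{2n^4}K+I(F(\kappa);W_v\mid\omega,g).
\]
By (F2), the average of the right side over $\kappa$ is at most $(2n^4+ST)/K\le3/n^2$. Now let $\xi=(\omega,F,g)$, and compare $\kappa_v$ with a uniform key independent of $(\xi,W_v)$. The same inequality gives
\[
\PP(j_v\in\Lambda_v)\le6/n^2+I(\kappa_v;W_v\mid\xi).
\]
Summing over $v$ and applying Theorem~\ref{thm:echo}, we get
\[
N\le\frac9n+700\log_2K\cdot\frac{nST}{|E|}.
\]
By \eqref{eq:exposed}, $N\ge1/(512\varepsilon^2)\ge2$. The claim follows.\qed

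\section{Proofs of the Matching Bounds}

\subsection{Proof of Theorem~\ref{thm:upper} (Arbitrary Kernel)}\label{app:upper}

Let $\mathcal H$ be the class of functions $x\mapsto\frac1n\sum_{j\le n/2}H(x,y_j)$, for $y\in\X^{n/2}$. By \eqref{eq:shatter}, its fat-shattering dimension at margin $2\varepsilon$ is at most $D$. We use the covering lemma of \cite{abch}: a class of $[-1,1]$-valued functions on $N$ points, with fat-shattering dimension at most $D$ at margin $\alpha/4$, has an $\alpha$-cover in the maximum norm of cardinality $\exp(O((D+1)\log^2(2N/\alpha)))$. We may assume $20\varepsilon<1$. Fix such a cover $\mathcal C$ with $\alpha=8\varepsilon$.

Split the nodes into two halves. Then $\hb_v=f_1(X_v)+f_2(X_v)$ with $f_1,f_2\in\mathcal H$. Each $f\in\{f_1,f_2\}$ is learned as follows. Using $\omega$, draw $\ell=C(D+1)L^2$ independent uniform nodes. For each drawn node $u$, broadcast $X_u$ and compute $f(X_u)$ within $\varepsilon$ by one sum of rounded values. All nodes then select the first element of $\mathcal C$ that is within $9\varepsilon$ of all these results. Such an element exists.

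An element that differs from $f$ by more than $10\varepsilon$ at more than $n/50$ nodes passes this test with probability at most $(49/50)^\ell$. By a union bound, none passes, except with probability $1/100$. Adding the two selected functions gives error at most $20\varepsilon$ at all but $n/25$ nodes, with probability at least $49/50$. The $O(\ell)$ sums are computed by Lemma~\ref{lem:sums}, in batches of $\Theta(S/L)$.\qed

\subsection{Proof of Theorem~\ref{thm:examples}(a) and (b)}\label{app:examples}

For (a), we split the computation into $\tilde O(k)$ \emph{tasks}. A task is a sequence of $L^{O(1)}$ adaptively chosen sums that uses $L^{O(1)}$ bits of memory. At its end, each node can compute an additive contribution to its estimate. By Lemma~\ref{lem:sums}, Algorithm~\ref{alg:batch} then has the stated running time.

\begin{algorithm}[h]
\caption{Estimating partial $U$-statistics with memory $S$}\label{alg:batch}
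\begin{algorithmic}[1]
\REQUIRE A common list of tasks, split into batches of size $\lfloor S/L^{C}\rfloor$
\STATE Each node $v$ sets $Z_v\gets0$
\FOR{each batch}
\STATE Run its tasks in parallel, using Lemma~\ref{lem:sums} for the sums
\STATE Each node $v$ adds their contributions to $Z_v$ and erases the rest of its memory
\ENDFOR
\end{algorithmic}
\end{algorithm}

For (b), by Theorem~\ref{thm:lower} it suffices to show that $D=\tilde\Omega(k)$.

\paragraph{Arbitrary kernels.}
A task broadcasts one observation $X_u$, and node $v$ evaluates $H(X_v,X_u)$. We average over all $n$ nodes $u$ or over $\lceil20/\varepsilon^2\rceil$ random ones, whichever is fewer. Chebyshev's inequality gives the accuracy.

For the lower bound, let $\ell$ be the largest power of two below $\min\{1/(16\varepsilon^2),\,n/(20\log n)\}$. Let $i,j$ range over $\{0,1\}^{\log_2\ell}$, padded with zeros, and set $x_i=(i,1)$. Then $H(x_i,(j,a))=(-1)^aA_{ij}$, where $A$ is an $\ell\times\ell$ Hadamard matrix.

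Given $\sigma$, the vector $z=\ell^{-3/2}A^\top\sigma$ satisfies $\|z\|_1\le1$ and $Az=\sigma/\sqrt\ell$. Draw the entries of $y$ independently, taking $(j,\ind{z_j<0})$ with probability $|z_j|/\|z\|_1$. Obtain $y'$ by flipping the last bit of each entry. The left side of \eqref{eq:shatter} is then a mean of $n/2$ independent signs, with expectation at least $\ell^{-1/2}$. By Hoeffding's inequality, some draw makes it at least $\ell^{-1/2}/2>2\varepsilon$ for all $i$. Hence $D\ge\ell$.

\paragraph{Ranks.}
Let $\ell=\lceil k\rceil$ and $r_q=\lceil qn/\ell\rceil$. Task $q\in[\ell]$ finds the order statistic $X_{(r_q)}$ and contributes $\frac{r_q-r_{q-1}}n\ind{X_{(r_q)}<X_v}$. Then $nZ_v$ is the largest $r_q$, $q\ge0$, not exceeding $n\hb_v$. The error is below $1/\ell$, and it is zero if $\ell=n$.

For the lower bound, let $\ell\le n/2$ with $\ell<1/(8\varepsilon)$, and set $x_i=2i$ for $i\in[\ell]$. If $\sigma_i=1$, put $\lfloor n/(2\ell)\rfloor$ copies of $2i-1$ in $y$ and as many copies of $2i$ in $y'$. If $\sigma_i=-1$, do the reverse. Pad both samples identically. The left side of \eqref{eq:shatter} is at least $1/(4\ell)>2\varepsilon$, so $D=\Omega(k)$. Taking $\varepsilon<1/(4n)$ gives the bound for exact ranks.

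\paragraph{Point scatter.}
We treat the two labels separately and use a decomposition from the fast multipole method \cite{fmm}. Consider the dyadic subcubes of $[0,1)^p$ of levels $j\le J=\lceil\log_2(1/\varepsilon)\rceil$. For a large constant $C_p$, call a cube of level $j$ \emph{near} $x$ if its center is within $C_p2^{-j}$ of $x$. The unit cube is near, and so is the parent of any near cube. Call a cube \emph{listed} if it is not near but its parent is. The listed cubes and the near cubes of level $J$ partition $[0,1)^p$. There are $O(1)$ of them at each level $j$, and their points are within $O(2^{-j})$ of $x$.

Call a cube of level $j$ \emph{heavy} if it contains more than $n\varepsilon2^j/J$ observations. Omitting the near cubes of level $J$, and any listed cubes that are not heavy, changes the partial statistic by $O(\varepsilon)$. On a listed cube, $y\mapsto\|x-y\|$ is within $\varepsilon$ of its Taylor polynomial of degree $O(J)$ at the center. Indeed, for large $C_p$ it is analytic and bounded on a complex polydisc of radius $2^{-j}$ around the center. The contribution of a listed cube is thus determined by $O(J^p)$ moments of its observations, and these do not depend on $x$.

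A task computes the moments of one cube. At level $j$ we can use all $2^{pj}$ cubes. Alternatively, order the data by their cube of level $j$, and let $\Delta=\lceil n\varepsilon2^j/J\rceil$. Task $q\le n/\Delta$ then takes the cube of the observation of rank $q\Delta$, unless the observation of rank $(q-1)\Delta$ lies in the same cube. This finds every heavy cube and takes no cube twice. The number of tasks at level $j$ is at most
\[
\min\{2^{pj},\,J2^{-j}/\varepsilon\}\le(J/\varepsilon)^{p/(p+1)}.
\]
Dividing $\varepsilon$ by a constant proves (a).

For the lower bound, take $\ell=\lfloor ck\rfloor$ points $x_i$ with the first label, at mutual distances $\Omega(\ell^{-1/p})$. By Ball's theorem \cite{ball}, the distance matrix of at least two $\alpha$-separated points of $\mathbb R^p$ has all eigenvalues of absolute value at least $c_p\alpha$. Let $A=(H(x_i,x_j))$ and $z=4\varepsilon A^{-1}\sigma$. Then $\|z\|_1\le C\varepsilon\ell^{1+1/p}\le1/2$ if $c$ is small.

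Put $\lfloor n|z_j|\rfloor$ copies of $x_j$ in $y$ if $z_j>0$, and in $y'$ otherwise. Pad both samples with points carrying the second label. Since $\ell/n\le1/(\varepsilon n)\le\varepsilon$, the left side of \eqref{eq:shatter} is at least $4\varepsilon-\ell/n\ge3\varepsilon$. Hence $D\ge\ell$.\qed

\subsection{Proof of Theorem~\ref{thm:examples}(c) and of the Upper Bounds in Theorem~\ref{thm:full}}\label{app:routing}

Alon, Chung and Graham \cite{acg} show that on an expander, any permutation of one record per node can be realized by swapping along $O(\log^2n)$ successive matchings. With high probability, every edge is drawn in a window of $O(|E|L)$ iterations. One such window executes a matching, by swapping along each of its edges at the first activation. A permutation known in advance can therefore be routed in $\tilde O(|E|)$ iterations, with $O(1)$ records per node. The matchings depend only on $G$ and on the permutation.

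\paragraph{Ranks.}
Sort the records $(X_v,v)$ with Batcher's network \cite{batcher}. It has $O(\log^2n)$ layers, and each layer needs one fixed permutation. Using $O(\log n)$ cyclic shifts, each record finds by doubling the first position that holds the same value. This gives its exact rank. Sorting by $v$ then returns the records to their owners. The total cost is $\tilde O(|E|)=\tilde O(nd)$.

Part (a) gives the alternative bound $\tilde O(n/\varepsilon)$. The matching lower bound is Theorem~\ref{thm:lower} with $D=\Omega(\min(n,1/\varepsilon))$.

\paragraph{The kernel \eqref{eq:lookup}.}
On the complete graph, use $\omega$ to draw $O(\varepsilon^{-2})$ independent pairs of nodes. Evaluating a pair takes six broadcasts of $O(\log n)$ bits. Algorithm~\ref{alg:batch} thus estimates $\hat U_n(H)$ in $\tilde O(n+n/(S\varepsilon^2))$ iterations.

On an expander, use $\omega$ to draw a uniform permutation $\pi$. A constant number of routings along $\pi$ and $\pi^{-1}$ evaluates every $H(X_v,X_{\pi(v)})$, and Lemma~\ref{lem:sums} gives their average. This average has mean $\hat U_n(H)$ and variance at most $1/(n-1)$. Averaging a constant number of repetitions gives accuracy $n^{-1/2}$ in $\tilde O(|E|)$ iterations.\qed

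\end{document}
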